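\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\d}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\sH}{\mathsf H}
\newcommand{\fa}{\mathfrak a}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\par}
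\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title[A kinematic criterion for arbitrary sets]{A kinematic criterion for arbitrary subsets\\ of the high-dimensional sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a uniformly random rotation brings one compact subset of the sphere within vanishing distance of another, as the dimension tends to infinity. No convexity, symmetry or product structure is assumed. For convex cones, the answer is known to depend on the sum of two statistical dimensions. A general set instead carries a family of dimension profiles, which record how much dimension it can supply at each scale. We show that the distance tends to zero if and only if two such profiles add up to asymptotically dominate the Lebesgue measure, in an explicit order. This yields an asymptotic variational formula for the maximum of the sum of two $1$-Lipschitz functions in random relative position. The proof generates the rotation by a Brownian motion on $O(n,n)$, along which an enriched free energy satisfies a Hamilton--Jacobi equation, and repeatedly restricts the configurations to slices on which this free energy is concave.
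\end{abstract}
\maketitle

\section{Introduction}

Let $A_1$ and $A_2$ be subsets of the unit sphere $\Sp$ of $\R^n$, and let $U$ be distributed according to the Haar measure on $O(n)$. We ask whether $UA_1$ comes close to $A_2$ when $n$ is large. For sets that generate convex cones, this is answered by the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}: each cone has a statistical dimension, and the transition occurs when the two dimensions add up to $n$. Without convexity, the classical tool is Gordon's theorem \cite{Gor}. It gives a sufficient condition for a random subspace to miss a set, and this condition is in general not necessary. Here we give a necessary and sufficient condition for two arbitrary compact sets.

Such a condition cannot consist in adding two numbers. Let $A$ be a maximal $\frac1{10}$-separated subset of $\Sp$, let $A'$ be a cap of radius $\frac1{10}$, and let $E$ be the unit sphere of a subspace of dimension $\lfloor n/2\rfloor+1$. Then $UA$ meets $A'$, and $UE$ meets $E$. On the other hand, with high probability, $UA$ stays at distance of order one from $E$, by a union bound, and so does $UA'$. No assignment of dimensions to $A$, $A'$ and $E$ accounts for these four facts. The dimension has to depend on the scale.

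\begin{definition}[Dimension profiles]\label{d.profile}
Let $k\ge0$, $m_1,\dots,m_k>0$ and $0\le z_1\le\dots\le z_k\le1$. The measure $\fa=\sum_jm_j\delta_{z_j}$ is a \emph{profile} of $A\subseteq\Sp$ if there are random vectors $Y_1,g_1,\dots,Y_k,g_k,X$ in $\R^n$ such that each $g_j$ is standard Gaussian and independent of the vectors that precede it in this list, $X$ belongs to $A$, and, with probability at least $1/2$,
\begin{equation}\label{e.profile}
 |X-Y_j|^2\le1-z_j\quad\text{and}\quad X\cdot g_j\ge\sqrt{nm_j}\qquad\text{for every }j.
\end{equation}
\end{definition}

In words, before seeing $g_j$, one commits to a ball of squared radius $1-z_j$ that will contain $X$. One must then still align $X$ with $g_j$ as well as a unit vector could in a subspace of dimension $nm_j$. For instance, by following a Brownian motion in a subspace of dimension $\delta n$, one obtains profiles of its unit sphere that approach $\delta\,\d z$. By following, in each coordinate, a martingale $\d\alpha_z=a_z\,\d B_z$ with $\E\alpha_z^2=z$ and $|\alpha_1|=1$, one obtains profiles of the normalized hypercube that approach $(\E a_z)^2\,\d z$.

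Let $\cK$ be the set of functions $\kappa=1/\Delta$, where $\Delta:[0,1]\to\R$ is Lipschitz, concave and decreasing, with $\Delta(1)=1$. Monotonicity is always meant in the weak sense. We define the \emph{deficit} of two sets by
\begin{equation}\label{e.deficit}
 \df(A_1,A_2):=\inf_{\fa_1,\fa_2}\ \sup_{\kappa\in\cK}\left(\int_0^1\kappa(z)\,\d z-\int\kappa\,\d\fa_1-\int\kappa\,\d\fa_2\right)_+,
\end{equation}
where $\fa_i$ ranges over the profiles of $A_i$. No rotation appears in \eqref{e.deficit}, and each set enters only through its own profiles.

\begin{theorem}[Kinematic criterion]\label{t.main}
For every $\ep>0$, there exists $\delta>0$ such that, for every $n\ge1/\delta$ and all nonempty compact sets $A_1,A_2\subseteq\Sp$,
\begin{align}
 \E\dist(UA_1,A_2)\le\delta\quad&\Longrightarrow\quad\df(A_1,A_2)\le\ep,\label{e.necessary}\\
 \df(A_1,A_2)\le\delta\quad&\Longrightarrow\quad\E\dist(UA_1,A_2)\le\ep.\label{e.sufficient}
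\end{align}
\end{theorem}

Equivalently, along any sequence of dimensions and of pairs of sets, the Euclidean distance between $UA_1$ and $A_2$ tends to zero in probability if and only if the deficit does. We obtain no rate, and the theorem does not decide whether the sets intersect exactly. The total mass of a profile of $A$ is at most $w(A)^2/n+o(1)$, where $w$ is the Gaussian width. The test function $\kappa\equiv1$ therefore gives the necessary condition $w(A_1)^2+w(A_2)^2\ge n-o(n)$, which in the convex case is the condition of \cite{ALMT}. The other elements of $\cK$ supply all the remaining obstructions.

Applied to level sets, the criterion identifies ground-state energies. For continuous $f_1,f_2:\Sp\to\R$, let
\[
 \mathcal G_\ep(f_1,f_2):=\sup\bigl\{a_1+a_2:\ a_i\le\max f_i,\ \df(\{f_1\ge a_1\},\{f_2\ge a_2\})\le\ep\bigr\}.
\]

\begin{theorem}[Two potentials in random position]\label{t.ground}
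We have
\[
 \lim_{\ep\to0}\ \limsup_{n\to\infty}\ \sup_{f_1,f_2}\Bigl|\E\max_{x\in\Sp}\bigl(f_1(x)+f_2(Ux)\bigr)-\mathcal G_\ep(f_1,f_2)\Bigr|=0,
\]
where the supremum is over all functions that are $1$-Lipschitz for the geodesic distance.
\end{theorem}

If $-f_i$ is the geodesic distance to $A_i$, this gives the geodesic distance between $UA_1$ and $A_2$. If only $f_1$ is of this form, it gives the maximum over an arbitrary set of configurations of the randomly rotated Hamiltonian $f_2\circ U$.

\medskip

\noindent\textbf{Proof ideas.} Our starting point is the work of Boursier and Mourrat \cite{BM} on non-convex Ising spin glasses. They cut the hypercube into slices of fixed magnetization, on which the initial condition of the Hamilton--Jacobi equation acquires a convexity property that can fail for the full model. An arbitrary set has no magnetization. We show that it has slices nonetheless (Proposition~\ref{p.slice}). They are level sets of the fields that enforce a prescribed law of the configuration, and the convexity comes from a theorem of Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}. We define free energies without a minus sign, so this convexity becomes concavity here.

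The disorder $U$ is not Gaussian. We generate it by letting a Brownian motion $\Pi_s$ on $O(n,n)$ act on $A_1\times A_2\subseteq\R^n\times\R^n$. For large $s$, the matrix $\Pi_s$ contracts the graph of a Haar rotation, and strongly expands most of the orthogonal directions. Along this flow, the enriched free energy satisfies a Hamilton--Jacobi equation with nonlinearity
\[
 \sH=\tfrac12\tr(\Lambda^2R_1R_2-\Lambda R_1-\Lambda R_2).
\]
Here $\Lambda$ encodes the external field, $R_1$ and $R_2$ encode the overlaps of the two components, and products are taken in the algebra of Parisi matrices. We associate with each $\kappa\in\cK$ a family of fields, and show that $\sH\le0$ at a maximizer of the free energy within this family. A deficit therefore persists under the flow, which gives \eqref{e.necessary}.

The converse is the main difficulty. The Brascamp--Lieb argument of \cite{BM} relies on a Hamiltonian that is linear in Gaussian variables, and we do not know that the image of a slice under the flow is a slice. We instead \emph{slice again} after each time step $\delta$. Concavity ensures that this changes the gradient of the free energy by $o(\sqrt\delta)$. Our fields are chosen so that the free energy is also convex in $\kappa$, and after a small regularization, its minimum over $\kappa$ then loses only $o(\delta)$. At the minimizer, we have $\sH\ge0$ up to errors controlled by Gronwall's lemma. The absence of a deficit thus persists as well.

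Several further ingredients come from earlier work. The use of monotonicity at the boundary of the set of paths follows \cite{Mou21}, and the control representation follows \cite{AC}. Profiles are modeled on the martingales of \cite{EMS,Mou25}, and $\int1/\Delta$ is the entropy term of the zero-temperature Crisanti--Sommers functional \cite{CS}. Flows such as $\Pi_s$ are familiar as transfer matrices of disordered wires \cite{Bee}.

The closest exact results for Haar disorder that we know of concern specific models: the orthogonally invariant Ising spin glass \cite{OAI1}, and the spherical perceptron with bi-orthogonally invariant patterns \cite{OAI2}. For Gaussian patterns, a Hamilton--Jacobi approach to perceptrons is developed in \cite{CM}, and upper bounds for arbitrary priors on the sphere are proved in \cite{CCGM}.

\medskip

\noindent\textbf{Organization of the paper.} Section~\ref{s.branch} introduces the enriched free energy, and Section~\ref{s.slices} constructs the slices. Section~\ref{s.flow} studies the flow and derives the Hamilton--Jacobi equation. Section~\ref{s.test} introduces the fields attached to $\cK$ and bounds $\sH$ from both sides. Sections~\ref{s.necessary} and~\ref{s.sufficient} prove \eqref{e.necessary} and \eqref{e.sufficient}, and Section~\ref{s.ground} deduces Theorem~\ref{t.ground}.

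\section{The free energy on one branch}\label{s.branch}

This section adapts the branch representation of \cite{BM} to finite sets of pairs of vectors. From now on, $n$ ranges over an infinite set of integers, from which we freely extract subsequences. The dependence on $n$ is kept implicit, and constants never depend on $n$.

\subsection{Setting}

Let $\cN:=\{x=(x_1,x_2)\in\R^n\times\R^n:|x_1|=|x_2|\}$, and write $\|x\|:=|x_1|$ for $x\in\cN$. A \emph{system} with constant $K$ is a sequence of nonempty sets $\Omega\subseteq\cN$ such that, for $n$ large, $|\Omega|\le e^{Kn}$ and $K^{-1}\le\|x\|\le K$ on $\Omega$.

A \emph{schedule} consists of bounded measurable functions $b_1,b_2:[0,\tau]\to\R_+$, an increasing function $\zeta:[0,\tau]\to[0,1]$, and a real number $\ell$. Let $B=(B_1,B_2)$ be a standard Brownian motion in $\R^n\times\R^n$, in some filtration. For a progressively measurable process $Y=(Y_1,Y_2)$ with bounded paths, we set
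\begin{equation}\label{e.energy}
 \cE(x,Y):=\sum_{i=1}^2\left(\frac{x_i}{\sqrt n}\cdot\int_0^\tau b_i\,\d B_i-\frac12\int_0^\tau\zeta b_i^2|x_i-Y_i|^2\,\d t\right)-\frac\ell2\|x\|^2 .
\end{equation}
Given $h:\Omega\to\R$, let $V$ solve
\[
 \partial_tV+\frac n2\sum_ib_i^2\bigl(\Tr\nabla_i^2V+\zeta|\nabla_iV|^2\bigr)=0,\qquad
 V(\tau,y)=\log\sum_{x\in\Omega}e^{h(x)+y\cdot x-\frac{nc}2\|x\|^2},
\]
where $c:=\ell+\int\zeta(b_1^2+b_2^2)$. The solution is given by the Cole--Hopf transform if $\zeta$ is a step function, and by approximation otherwise. Its spatial derivatives are bounded, and It\^o's formula applies to it, as in \cite{JT}. The \emph{enriched free energy} is $\Phi_{\Omega,h}:=V(0,0)/n$, and we write $\Phi_\Omega:=\Phi_{\Omega,0}$.

The free energy depends on the schedule only through the \emph{parameter}
\[
 \lambda=(q_1,q_2,\ell),\qquad q_i(r):=\int_0^\tau b_i^2\,\mathbf 1_{\{\zeta\le r\}}\,\d t\quad(0\le r<1).
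\]
We set $q_i(1):=q_i(1-)$ and $q:=q_1+q_2$. For step paths, we have the usual formula
\begin{equation}\label{e.cascade}
 \Phi_{\Omega,h}(\lambda)=\frac1n\E\log\sum_\alpha v_\alpha\sum_{x\in\Omega}e^{h(x)+y_\alpha\cdot x-\frac{nc}2\|x\|^2},\qquad c=\ell+q(1)-\int_0^1q .
\end{equation}
Here $(v_\alpha)$ is a Poisson--Dirichlet cascade, $\alpha\wedge\alpha'\in[0,1)$ is the level at which two leaves separate, and $y_\alpha=(y_{1,\alpha},y_{2,\alpha})$ is made of two independent centered Gaussian fields with covariances $nq_i(\alpha\wedge\alpha')\mathrm{Id}$. By Gaussian integration by parts, $\Phi_{\Omega,h}$ is $K^2$-Lipschitz for the norm $\|q_1\|_{L^1}+\|q_2\|_{L^1}+|\ell|$. Along a subsequence, $\Phi_\Omega$ thus converges to a function $\phi$, uniformly over uniformly bounded parameters. We call $\phi$ the \emph{limit} of the system.

The \emph{branch} is the solution, started from $0$, of
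\[
 \d X_i=n\zeta b_i^2M_i\,\d t+\sqrt n\,b_i\,\d B_i,\qquad M(t):=\nabla V(t,X(t)).
\]
Given $B$, the \emph{sampled configuration} $\si$ is drawn from $\Omega$ with probabilities proportional to $e^{h(x)+n\cE(x,M)}$.

\begin{lemma}[Pathwise bounds]\label{l.path}
For every $Y$, there is a centered random variable $\mathcal M$ with $\E\mathcal M^2\le\frac{K^2}n\int(b_1^2+b_2^2)$ such that
\begin{equation}\label{e.path}
 \frac1n\log\sum_{x\in\Omega}e^{h(x)+n\cE(x,Y)}\le\Phi_{\Omega,h}+\mathcal M,
\end{equation}
with equality if $Y=M$. In particular, $\Phi_{\Omega,h}$ is the supremum over $Y$ of the expectation of the left side.

Let primes refer to a subset $\Omega'\subseteq\Omega$, to a function $h'$ on $\Omega'$, extended by $-\infty$, and to a second schedule on $[0,\tau]$. Then
\begin{equation}\label{e.compare}
 \frac1n(h'-h)(\si)+(\cE'-\cE)(\si,M)\le\Phi'-\Phi+Z,
\end{equation}
where $Z\ge0$, $\E Z^2\le C/n$, and $C$ does not depend on $h$, $h'$ or $\Omega'$. The expectation of the left side is at most $\Phi'-\Phi$.
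\end{lemma}

\begin{proof}
Apply It\^o's formula to $V$ along $\d X_i=n\zeta b_i^2Y_i\,\d t+\sqrt nb_i\,\d B_i$. After completing the squares, we find that the left side of \eqref{e.path} equals
\[
 \Phi_{\Omega,h}+\sum_i\left(\frac1{\sqrt n}\int b_i\nabla_iV\cdot\d B_i-\frac12\int\zeta b_i^2|Y_i-\nabla_iV|^2\,\d t\right).
\]
Since $|\nabla_iV|\le K$, this gives the first part. If $D$ denotes the left side of \eqref{e.compare}, it follows that $\E[e^{nD}\mid B]\le e^{n(\Phi'-\Phi+\mathcal M'-\mathcal M)}$. We conclude by the Markov and Jensen inequalities.
\end{proof}

A parameter is \emph{regular} if each $q_i$ is $C^1$ on $[0,1]$, with $q_i(0)=0$ and $\dot q_i>0$. Unless stated otherwise, we then use the schedule $\zeta(r)=r$, $b_i=\sqrt{\dot q_i}$ on $[0,1]$. Let $(\mathcal F_r)$ be the filtration of $B$, and let $\langle\cdot\rangle_r$ average over independent samples $\si^1,\si^2$ from the law of $\si$ given $\mathcal F_r$. Let $\mathsf C_r$ be the covariance of this law, and let $\mathsf K_r:=\nabla^2V(r,X(r))$.

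The following facts are \cite[Lemmas~3.1 and~5.2, and Proposition~A.6]{BM}. They are stated there for weighted subsets of the hypercube and piecewise affine paths. Their proofs use only that the configuration set is finite and that the slopes are bounded above and below.

\begin{lemma}[The branch \cite{BM}]\label{l.BM}
Let $\lambda$ be regular.
\begin{enumerate}
\item We have $n\,\partial\Phi_{\Omega,h}/\partial h(x)=\P(\si=x)$, $M(r)=\E[\si\mid\mathcal F_r]$ and $\d M=\sqrt n\,\mathsf K_r\,b\,\d B$, where $b\,\d B=(b_i\,\d B_i)_i$. Moreover, $\mathsf K_r=r\mathsf C_r+\int_r^1\E[\mathsf C_u\mid\mathcal F_r]\,\d u$.
\item Given $\si$, the law of $X$ has a density proportional to $\exp(X(1)\cdot\si-\int_0^1V(r,X(r))\,\d r)$ with respect to the law of $\sqrt n\int_0^\cdot b\,\d B$.
\item Replace the paths by their step approximations on the grid $(j/k)_j$. As $k\to\infty$, the law of $(\alpha^1\wedge\alpha^2,\si^1,\si^2)$ under the averaged Gibbs measure of \eqref{e.cascade} converges weakly to $\d r\,\E\langle\cdot\rangle_r$.
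\end{enumerate}
\end{lemma}

\subsection{Subgradients}

An \emph{overlap pair} $R$ consists of a number $\rho\ge0$ and two increasing functions $R_1,R_2:[0,1]\to[0,\rho]$, defined almost everywhere. We set
\begin{gather*}
 \psi_i(r):=\int_r^1(\rho-R_i),\qquad\widehat R_i(r):=r(\rho-R_i(r))+\psi_i(r)\in[0,\rho],\\
 \langle R,\lambda\rangle:=\frac12\sum_i\int_0^1(\rho-R_i)q_i\,\d r-\frac{\rho\ell}2=\frac12\sum_i\int_0^\tau\psi_i(\zeta)b_i^2\,\d t-\frac{\rho\ell}2 .
\end{gather*}
For regular $\lambda$, let $\partial\phi(\lambda)$ be the set of overlap pairs such that
\begin{equation}\label{e.CS}
 \d R_i\ge\widehat R_i^2\,\d q_i\qquad\text{as measures on }(0,1),
\end{equation}
and such that, for every regular $\lambda'$,
\begin{equation}\label{e.sub}
 \phi(\lambda')\ge\phi(\lambda)+\langle R,\lambda'-\lambda\rangle-\frac\rho2\sum_i\int_0^1(b_i'-b_i)^2 .
\end{equation}
Varying $\ell$ shows that $\rho\in[K^{-2},K^2]$. By Helly's theorem, the following \emph{closure property} holds. Suppose that the $\phi^j$ are free energies or limits of systems with the same constant, that $\phi^j\to\phi$, and that $\lambda^j\to\lambda$ in $C^1$, all these parameters being regular. Then any sequence $R^j\in\partial\phi^j(\lambda^j)$ has a subsequence converging in $L^1$ to an element of $\partial\phi(\lambda)$.

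\begin{lemma}[Subgradients]\label{l.sub}
Let $\phi$ be the limit of a system, and let $\lambda$ be regular. The pair given by $\rho=\E\|\si\|^2$ and $R_i(r)=\E|M_i(r)|^2$ belongs to $\partial\Phi_\Omega(\lambda)$; hence $\partial\phi(\lambda)$ is not empty. If $\phi$ is concave, then $\partial\phi(\lambda)$ has a single element $R$, and
\begin{equation}\label{e.super}
 \phi(\lambda')\le\phi(\lambda)+\langle R,\lambda'-\lambda\rangle\qquad\text{for every parameter }\lambda'.
\end{equation}
In this case, $\|x\|^2\to\rho$ uniformly over $x\in\Omega$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l.BM}(1), the $i$-th diagonal block of $\mathsf K_r$ has expected trace $\widehat R_i(r)$. The derivative of $R_i$ is at least $n\dot q_i$ times the expected trace of the square of this block, so \eqref{e.CS} follows from the Cauchy--Schwarz inequality. It\^o's isometry gives $n^{-1/2}\E[\si_i\cdot\int b_i'\,\d B_i]=\int b_ib_i'\widehat R_i$, and $\E|\si_i-M_i|^2=\rho-R_i$. Therefore
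\[
 \E(\cE'-\cE)(\si,M)=\langle R,\lambda'-\lambda\rangle-\frac12\sum_i\int\widehat R_i(b_i'-b_i)^2,
\]
and \eqref{e.sub} follows from Lemma~\ref{l.path}.

Let $\phi$ be concave, $R\in\partial\phi(\lambda)$, and $\lambda'$ regular. For small $\ep>0$, concavity and \eqref{e.sub} give
\[
 \ep(\phi(\lambda')-\phi(\lambda))\le\phi(\lambda)-\phi(\lambda-\ep(\lambda'-\lambda))\le\ep\langle R,\lambda'-\lambda\rangle+O(\ep^2).
\]
This proves \eqref{e.super}, since regular parameters are dense. Together, \eqref{e.sub} and \eqref{e.super} identify $R$ with the derivative of $\phi$. Finally, we have $\Phi_\Omega(0,0,\ell)\ge-\ell\|x\|^2/2$ for every $x\in\Omega$, while $\phi(0,0,\ell)\le C-\rho\ell/2$ by \eqref{e.super}. We let $\ell\to\pm\infty$.
\end{proof}

\subsection{Concentration of the overlaps}

We call $\phi$ \emph{differentiable} at a regular parameter if it is Gateaux differentiable there as a function of $(b_1,b_2,\ell)\in C([0,1])^2\times\R$. Then $\partial\phi(\lambda)$ is a singleton. By Lemma~\ref{l.sub}, a concave limit is differentiable at every regular parameter.

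\begin{lemma}[Concentration at points of differentiability]\label{l.conc}
Let the limit of a system be differentiable at a regular $\lambda$, with $\partial\phi(\lambda)=\{R\}$. Then $\|\si\|^2\to\rho$ in probability,
\begin{equation}\label{e.conc}
 \int_0^1\E\bigl\langle|\si_i^1\cdot\si_i^2-R_i(r)|\bigr\rangle_r\,\d r+\int_0^1\E\bigl||\si_i-M_i(r)|^2-\rho+R_i(r)\bigr|\,\d r\longrightarrow0,
\end{equation}
and $n^{-1/2}\si_i\cdot\int\chi b_i\,\d B_i\to\int\chi\widehat R_i\,\d q_i$ in $L^1$ for every bounded measurable $\chi$.
\end{lemma}

\begin{proof}
\step{Step 1: the conditional covariances are small.}
Since $M$ is bounded, Lemma~\ref{l.BM}(1) gives $\int\E\Tr\mathsf K_r^2\,\d r\le C/n$. Since $\mathsf C_r$ is bounded and $r\mathsf C_r\preceq\mathsf K_r$, the operator norms of $\mathsf K_r$ and $\mathsf C_r$ tend to zero in $L^2(\d r\,\d\P)$. Computing conditional variances, we see that the same is true of $\si_i\cdot M_i-|M_i|^2$ and of $\si_i^1\cdot\si_i^2-|M_i|^2$.

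\step{Step 2: two quantities that concentrate.}
Let $\chi$ be continuous. We apply \eqref{e.compare} with $\ell'=\ell\pm\ep$, and then with $b_i'=(1\pm\ep\chi)b_i$. Letting $n\to\infty$ and then $\ep\to0$, we obtain that, in probability, $\|\si\|^2\to\rho$ and
\begin{equation}\label{e.Z}
 \frac{\si_i}{\sqrt n}\cdot\int\chi b_i\,\d B_i-\int\chi\,r\,|\si_i-M_i|^2\,\d q_i\longrightarrow\int\chi\psi_i\,\d q_i .
\end{equation}
By Step~1, $|\si_i-M_i|^2+\si_i\cdot M_i\to\rho$. Hence $n^{-1}\si_i\cdot\int\chi\,\d X_i$ converges in probability to a constant.

\step{Step 3: integration by parts given $\si$.}
Let $g(r):=\int_0^r\chi\,\d q_i$. We integrate by parts twice in the direction of the shift $X_i\mapsto X_i+g\si_i$, under the law in Lemma~\ref{l.BM}(2). This gives
\[
 \E\left(\frac{\si_i}n\cdot\int\chi\,\d X_i-g(1)|\si_i|^2+\int g\,\si_i\cdot M_i\,\d r\right)^2\le\frac Cn+C\int\E\|\mathsf K_r\|_{\mathrm{op}}\,\d r\longrightarrow0 .
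\]
Thus $\int g|M_i|^2\,\d r$ converges in probability to a constant, which is $\int gR_i$ by Lemma~\ref{l.sub} and the closure property. By density, this holds for every $g\in L^1$. Since $M$ is a bounded martingale, we also have $\int\E|M(r+\ep)-M(r)|^2\,\d r\le C\ep$. Comparing $|M_i|^2$ with its local averages, we conclude that $|M_i|^2\to R_i$ in $L^1(\d r\,\d\P)$, and \eqref{e.conc} follows. The last assertion follows from \eqref{e.Z} when $\chi$ is continuous. It extends to every $\chi$, because the random variable in question has $L^2$ norm at most $C\|\chi\|_{L^2}$.
\end{proof}

\section{Slices of an arbitrary set}\label{s.slices}

We call \emph{slice} a system whose limit is concave. This section shows that every probability measure on a system gives non-negligible mass to a slice. We use the first assertion of \cite[Theorem~1.1]{BCHIM}, which extends \cite[Proposition~6.10]{BM} from Ising spins to general spins.

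\begin{theorem}[Concavity at a prescribed law \cite{BCHIM}]\label{t.BCHIM}
Let $\nu$ be a probability measure on the unit ball of $\R^D$. For an increasing step path $\mathsf q$ of positive semidefinite matrices, let $(y_\alpha)$ be the cascade field with covariance $2\mathsf q(\alpha\wedge\alpha')$. Then the function
\[
 \mathsf q\longmapsto\inf_h\left\{\E\log\sum_\alpha v_\alpha\int e^{h(x)+y_\alpha\cdot x-x\cdot\mathsf q(1)x}\,\d\nu(x)-\int h\,\d\nu\right\}
\]
is concave, the infimum being over bounded measurable functions $h$.
\end{theorem}

We apply this with $D=2n$, after rescaling $\Omega$ into the unit ball. Quadratic terms in $x$ can be absorbed into $h$, at a cost that is affine in $\lambda$. Hence, for every probability measure $\mu$ with support $\Omega$, the function
\[
 \Phi^\mu(\lambda):=\inf_h\left\{\Phi_{\Omega,h}(\lambda)-\frac1n\int h\,\d\mu\right\}\le\Phi_\Omega(\lambda)
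\]
is concave.

\begin{proposition}[Existence of slices]\label{p.slice}
Let $\Omega$ be a system, and let $\mu$ be a probability measure on $\Omega$. Along a subsequence, there is a slice $\Omega'\subseteq\Omega$ with $\mu(\Omega')\ge n^{-1/4}$. If $\mu$ is the law of the sampled configuration at a regular parameter $\lambda$, with $h=0$, then $\Phi_{\Omega'}(\lambda)-\Phi_\Omega(\lambda)\to0$.
\end{proposition}

\begin{proof}
\step{Step 1: the fields that enforce $\mu$.}
The points of mass less than $e^{-(K+1)n}$ carry a total mass of at most $e^{-n}$. We discard them and renormalize $\mu$. Let $(\lambda_j)$ be a dense sequence of regular parameters. Since $\Phi_{\Omega,h}\ge\frac1n\max h-C$, the infimum defining $\Phi^\mu(\lambda_j)$ is attained at some $h_j$, which we normalize by $\sum e^{h_j}=1$. By Lemma~\ref{l.BM}(1), the corresponding sampled configuration has law $\mu$. We have $|\cE(x,M)|\le C(1+n^{-1/2}|\int b\,\d B|)$ uniformly in $x$, so that $|h_j(x)-\log\mu(x)|\le C_jn$. Therefore $|h_j|\le C_j'n$.

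\step{Step 2: their level sets.}
We partition $\Omega$ according to the values of $\lfloor Jh_j/n\rfloor$ for $j\le J$. If $J$ tends to infinity slowly enough with $n$, there are at most $n^{1/4}/2$ cells. Let $\Omega'$ be a cell of largest mass, and let $\mu':=\mu(\cdot\mid\Omega')$. Fix $j$. Taking the expectation of \eqref{e.compare} conditionally on $\si\in\Omega'$ gives, uniformly in $h'$,
\[
 \frac1n\int(h'-h_j)\,\d\mu'\le\Phi_{\Omega',h'}(\lambda_j)-\Phi_{\Omega,h_j}(\lambda_j)+C(n\mu(\Omega'))^{-1/2}.
\]
Since $h_j$ oscillates by at most $n/J$ on $\Omega'$, we deduce that
\[
 \Phi^{\mu'}(\lambda_j)\ge\Phi_{\Omega,h_j}(\lambda_j)-\frac1n\int h_j\,\d\mu'-o(1)\ge\Phi_{\Omega'}(\lambda_j)-o(1).
\]
Thus any limit of $\Phi_{\Omega'}$ is also a limit of the concave functions $\Phi^{\mu'}$. The last assertion follows from the same conditioning, applied to the original set $\Omega$ with $h=h'=0$.
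\end{proof}

\section{A flow that generates the rotation}\label{s.flow}

We now introduce the flow, relate it to the Haar measure, and compute its effect on the free energy.

\subsection{Geometry of the flow}

Let $W_s$ be an $n\times n$ matrix of independent Brownian motions of variance $s/n$, and define
\[
 \d\Pi_s=\d\mathcal W_s\,\Pi_s+\tfrac12\Pi_s\,\d s,\qquad\Pi_0=\mathrm{Id},\qquad\mathcal W:=\begin{pmatrix}0&W\\W^{\mathsf T}&0\end{pmatrix}.
\]
By It\^o's formula, $\Pi_s$ preserves the quadratic form $|x_1|^2-|x_2|^2$. In particular, it preserves $\cN$, and $\Pi_s^{-1}$ has the same operator norm as $\Pi_s$. For fixed $x\ne0$, the process $\log|\Pi_sx|$ has bounded drift, and its quadratic variation grows at rate $O(1/n)$. A union bound over a net therefore gives, for each $T$, a constant $K_T$ such that
\begin{equation}\label{e.norm}
 \P\Bigl(\sup_{s\le T}\|\Pi_s\|_{\mathrm{op}}>K_T\Bigr)\le e^{-n},
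\end{equation}
and shows that all moments of this supremum are bounded in $n$.

The symmetric matrix $\log(\Pi_T^{\mathsf T}\Pi_T)$ anticommutes with $\mathrm{diag}(\mathrm{Id},-\mathrm{Id})$, so its diagonal blocks vanish. The law of its off-diagonal block is invariant under left and right rotations. By the singular value decomposition, there are thus independent Haar matrices $O_1,O_2$ and numbers $\gamma_1\ge\dots\ge\gamma_n\ge0$ such that
\begin{equation}\label{e.cartan}
 |\Pi_Tx|^2=\frac12\sum_{j=1}^n\Bigl(e^{2\gamma_j}(O_1x_1-O_2x_2)_j^2+e^{-2\gamma_j}(O_1x_1+O_2x_2)_j^2\Bigr).
\end{equation}
Hence $\Pi_T$ contracts the graph of the Haar matrix $U:=O_2^{\mathsf T}O_1$. For $L\ge0$, let $E_L\subseteq\cN$ be the span of the vectors $(O_1^{\mathsf T}e_j,-O_2^{\mathsf T}e_j)$ with $\gamma_j>L$. The matrix $\Pi_T$ expands $E_L$ by a factor at least $e^L$, and has norm at most $e^L$ on its orthogonal complement. We write $\dim E_L=(1-\pi(L))n$.

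\begin{lemma}[The slow directions]\label{l.slow}
For every $T>0$ and $L\ge0$, with probability tending to one,
\[
 \frac1{2T+2}-4e^{-2L}\le\pi(L)\le\frac{6(1+L)^2}T .
\]
\end{lemma}

\begin{proof}
Let $\Gamma:=\Pi_s\Pi_s^{\mathsf T}$, with eigenvalues $e^{\pm2\gamma_j}$. If $S$ is a function of $\Gamma$, its two diagonal blocks have the same trace, so that $\d\mathcal W\,S\,\d\mathcal W=(\frac1{2n}\Tr S)\,\mathrm{Id}\,\d s+O(\|S\|_{\mathrm{op}}/n)\,\d s$. It\^o's formula then shows that, for $z\ge1$, the drift of $\frac1n\log\det(z+\Gamma)$ is $4a(1-a)+o(1)$, where $a:=\frac1{2n}\Tr\Gamma(z+\Gamma)^{-1}$. The martingale part tends to zero.

Set $k:=(z-1)^2/(4z)$, $u_j:=k/\cosh^2\gamma_j$ and $H_k:=\frac1n\sum_j\log(1+u_j)$. Subtracting the case $z=1$, we obtain for $k>0$ that, in probability and uniformly in $s\le T$,
\[
 H_k(s)=\log(1+k)-\frac{k+1}k\int_0^s\Bigl(\frac1n\sum_j\frac{u_j}{1+u_j}\Bigr)^2+o(1).
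\]
For $0\le u\le k$, we have $\frac u{1+u}\le\log(1+u)\le(1+\log(1+k))\frac u{1+u}$. Comparing with Riccati equations, we get
\[
 H_k(T)\le\frac{(1+\log(1+k))^2}T+o(1),\qquad H_1(T)\ge\frac1{2T+1/\log2}-o(1).
\]
It remains to note that $\pi(L)\log2\le H_k(T)$ for $k=\cosh^2L$, and that $H_1(T)\le\pi(L)+4e^{-2L}$.
\end{proof}

For nonempty compact $\Omega\subseteq\Sp\times\Sp$, the function $D(U):=\min_{x\in\Omega}|Ux_1-x_2|$ is $1$-Lipschitz. It therefore concentrates on each component of $O(n)$; see \cite[Theorem~5.17]{Mec}. Composing $U$ with an independent uniform reflection shows that the two conditional means differ by $O(n^{-1/2})$. Hence, with an absolute constant $C$,
\begin{equation}\label{e.haar}
 \P(|D-\E D|\ge u)\le Ce^{-nu^2/C}.
\end{equation}

\subsection{Parisi matrices}

We recall the algebra of \cite{MP}. An element $S$ consists of a number $\tr S$, its diagonal entry, and of a bounded function $S(\cdot)$ on $[0,1]$. With $\widehat S(r):=\tr S-rS(r)-\int_r^1S$, the product is given by
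\begin{align*}
 \tr(SS')&=\tr S\,\tr S'-\int_0^1S(r)S'(r)\,\d r,\\
 (SS')(r)&=\widehat S(0)S'(r)+\widehat{S'}(0)S(r)-\int_0^r(S(r)-S(u))(S'(r)-S'(u))\,\d u .
\end{align*}
This product is commutative, associative, and bounded for the supremum norm. Its unit $1$ has $\tr1=1$ and vanishing function. We have
\begin{equation}\label{e.rules}
 \widehat{SS'}=\widehat S\,\widehat{S'},\qquad\d(SS')=\widehat S\,\d S'+\widehat{S'}\,\d S,\qquad\tr(S^2)\le(\tr S)^2,
\end{equation}
the second identity being valid when one factor is Lipschitz and the other has bounded variation.

We view the components $R_i$ of an overlap pair as elements with $\tr R_i=\rho$, which agrees with the notation $\widehat R_i$. We associate with $\lambda$ the element $\Lambda$ given by $\Lambda(r)=-q(r)$ and $\tr\Lambda=\ell-\int q$, and we define
\[
 \sH(\lambda,R):=\tfrac12\tr(\Lambda^2R_1R_2-\Lambda R_1-\Lambda R_2).
\]

\subsection{The Hamilton--Jacobi equation}

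\begin{proposition}[Evolution of the free energy]\label{p.HJ}
Let $\Omega$ be a system and $T>0$. Along a subsequence, there are deterministic functions $(\phi_s)_{s\le T}$ such that, for each $s$, almost surely, $\Pi_s\Omega$ is a system with limit $\phi_s$. For every regular $\lambda$ and $s<s'$, the ratio $(\phi_{s'}(\lambda)-\phi_s(\lambda))/(s'-s)$ lies between the minimum and the maximum of
\[
 \{\sH(\lambda,R):R\in\partial\phi_u(\lambda),\ u\in[s,s']\}.
\]
\end{proposition}

\begin{proof}
\step{Step 1: It\^o's formula in the cascade.}
Suppose first that the paths are constant on the cells of the grid $(j/k)_j$, and let $\langle\cdot\rangle$ be the Gibbs average in \eqref{e.cascade} for the set $\Pi_s\Omega$. Write $c=c_1+c_2$ and $f_i:=y_{i,\alpha}/n-c_ix_i$, and use superscripts for replicas. It\^o's formula gives
\begin{equation}\label{e.ito}
 2\frac{\d}{\d s}\E\Phi_{\Pi_s\Omega}=\E\bigl\langle f_1^1\cdot x_1^1+f_2^1\cdot x_2^1-c\|x^1\|^2+\Xi^1\cdot\Xi^1-\Xi^1\cdot\Xi^2\bigr\rangle,
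\end{equation}
where $\Xi:=f_1\otimes x_2+x_1\otimes f_2$.

For an element $S$ that is constant on the cells, let $S^{aa}:=\tr S$, and $S^{ab}:=S(\alpha^a\wedge\alpha^b)$ for $a\ne b$. Let $\Lambda_i$ have function $-q_i$ and trace $c_i-q_i(1)$, so that $\Lambda_1+\Lambda_2=\Lambda$. In an expression involving $m$ replicas, we write $\sum'_eZ_e:=Z_1+\dots+Z_m-mZ_{m+1}$. Gaussian integration by parts replaces $f_i^a$ by $-\sum_e'\Lambda_i^{ae}x_i^e$. In a product $f_i^a\cdot f_i^b$, it also produces the term $(c_i-\Lambda_i)^{ab}$. The right side of \eqref{e.ito} thus becomes the average of a polynomial in the overlaps $x_i^a\cdot x_i^b$ of at most four replicas, with coefficients bounded uniformly in $n$ and $k$.

\step{Step 2: evaluation of the polynomial.}
Under $\E\langle\cdot\rangle$, the levels $\alpha^a\wedge\alpha^b$ are ultrametric, uniform on the grid, and satisfy the Ghirlanda--Guerra identities; see \cite[Chapter~2 and Theorem~4.4]{Pan}. These identities say that, given the levels of the first $m$ replicas, $\sum'_eS^{ae}$ has mean $\widehat S(0)$. If $a\ne b$ and $r=\alpha^a\wedge\alpha^b$, the product $(S^{ae}-S(r))(S'^{eb}-S'(r))$ vanishes unless $\alpha^a\wedge\alpha^e=\alpha^b\wedge\alpha^e<r$. It follows that $\sum_e'S^{ae}S'^{eb}$ has conditional mean $(SS')^{ab}$. The same is true if $a=b$.

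Consequently, if each $x_i^a\cdot x_i^b$ is replaced by $R_i^{ab}$, for an overlap pair that is constant on the cells, then the average of the polynomial becomes
\begin{multline*}
 -\tr(\Lambda_1R_1+\Lambda_2R_2)-c\rho\\
 +\tr\bigl((\Lambda_1^2R_1+c_1-\Lambda_1)R_2+(\Lambda_2^2R_2+c_2-\Lambda_2)R_1+2\Lambda_1R_1\Lambda_2R_2\bigr)=2\sH(\lambda,R).
\end{multline*}
Given $\Pi_s$, the cost of this replacement is at most a constant times a fixed power of $\|\Pi_s\|_{\mathrm{op}}$, times the mean of $|\|x^1\|^2-\rho|+\sum_i|x_i^1\cdot x_i^2-R_i^{12}|$.

\step{Step 3: the limit.}
By Step~1, $\E\Phi_{\Pi_s\Omega}(\lambda)$ is Lipschitz in $s$, so it converges along a subsequence to some $\phi_s(\lambda)$. Lemma~\ref{l.path} gives
\[
 |\Phi_{\Pi\Omega}-\Phi_{\Pi'\Omega}|\le C(\|\Pi\|_{\mathrm{op}}+\|\Pi'\|_{\mathrm{op}})\|\Pi-\Pi'\|_{\mathrm{op}} .
\]
A perturbation $\mathcal V$ of $\d\mathcal W_u$ changes $\Pi_s$ by $\Pi_s\Pi_u^{-1}\mathcal V\Pi_u$. By the Poincar\'e inequality on Wiener space, $\Phi_{\Pi_s\Omega}$ therefore has variance $O(1/n)$. With \eqref{e.norm}, this gives the first assertion along a sufficiently sparse subsequence.

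By \eqref{e.sub}, the functions $\phi_u+C\int(b_1^2+b_2^2)$ are convex in $(b_1,b_2,\ell)$. By Mazur's theorem \cite[Theorem~1.20]{Phe}, a continuous convex function on an open convex subset of a separable Banach space is Gateaux differentiable on a dense set. Let $\lambda$ be a point of differentiability of $\int_s^{s'}\phi_u\,\d u$. Testing countably many directions, we see that $\phi_u$ is differentiable at $\lambda$ for almost every $u$, say with $\partial\phi_u(\lambda)=\{R^u\}$.

We apply Step~2 to step approximations of $\lambda$ and $R^u$, and integrate in $u$. We let $k\to\infty$ using Lemma~\ref{l.BM}(3), and then $n\to\infty$ using Lemma~\ref{l.conc} for $\Pi_u\Omega$ and the moment bounds on $\Pi_u$. This yields $\phi_{s'}(\lambda)-\phi_s(\lambda)=\int_s^{s'}\sH(\lambda,R^u)\,\d u$. The second assertion thus holds on a dense set, and the closure property extends it to every regular $\lambda$.
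\end{proof}

\section{The fields attached to a test function}\label{s.test}

This section builds parameters from the elements of $\cK$, and estimates $\sH$ when these parameters are chosen optimally.

\subsection{Allocations}

An \emph{allocation} is a pair $d=(d_1,d_2)$ of nonnegative measurable functions on $[0,1]$ whose sum is a constant $\omega$. Let $\cK_\beta$ be the set of $\kappa=1/\Delta\in\cK$ such that $\Delta$ is $\beta$-Lipschitz. For $\kappa\in\cK_\beta$, we denote by $\lambda(d,\kappa,\beta)$ the parameter of the schedule
\begin{equation}\label{e.schedule}
 b_i=\beta\sqrt{d_i}\,\kappa,\qquad\zeta=-\dot\Delta/\beta,\qquad\ell=\beta\omega\kappa(0)
\end{equation}
on $[0,1]$. The energy \eqref{e.energy} is then $\beta\cE_{d,\kappa}$, where
\[
 \cE_{d,\kappa}(x,Y):=\sum_i\left(\frac{x_i}{\sqrt n}\cdot\int_0^1\sqrt{d_i}\,\kappa\,\d B_i-\frac12\int_0^1d_i\dot\kappa\,|x_i-Y_i|^2\,\d t\right)-\frac\omega2\kappa(0)\|x\|^2 .
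\]
The point of this choice is that $\lambda$ is linear in $d$, while $\cE_{d,\kappa}$ is linear in $\kappa$. For a compact set $\Omega\subseteq\cN$ and for the limit $\phi$ of a system, we set
\begin{align*}
 G_\Omega(\kappa)&:=\sup_{d,Y}\E\max_{x\in\Omega}\cE_{d,\kappa}(x,Y)-\frac12\int_0^1\kappa,\\
 F_\phi(d,\kappa,\beta)&:=\frac1\beta\phi(\lambda(d,\kappa,\beta))-\frac12\int_0^1\kappa .
\end{align*}
By Lemma~\ref{l.path} and the Gibbs variational principle, $\Phi_\Omega/\beta$ is a supremum of functions of $(\kappa,\beta)$, each of which is a linear function of $\kappa$ plus $1/\beta$ times an entropy in $[0,\frac1n\log|\Omega|]$. Hence $F_\phi$ is convex in $(\kappa,\beta)$. For a slice, it is also concave in $d$.

For $\kappa\in\cK_\beta$, we have $\kappa(0)\ge1/(1+\beta)$ and
\begin{equation}\label{e.large}
 \E\max_{x\in\Omega}\cE_{d,\kappa}\le\sqrt{2\omega}\,\max_\Omega\|x\|-\frac\omega2\kappa(0)\min_\Omega\|x\|^2 .
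\end{equation}
Only bounded values of $\omega$ therefore matter for a system, and
\begin{equation}\label{e.sandwich}
 \limsup G_\Omega(\kappa)\le\sup_dF_\phi(d,\kappa,\beta)\le\liminf G_\Omega(\kappa)+\limsup\frac{\log|\Omega|}{\beta n}.
\end{equation}

Let $P$ be the element with $P(r):=|\{t:\zeta(t)\le r\}|$ and $\tr P:=1+1/\beta$. Every increasing function with values in $[0,1]$ arises in this way, and
\begin{equation}\label{e.P}
 \frac{\Delta(t)}\beta=\frac1\beta+\int_0^1(1-t\vee P(r))\,\d r,\qquad\Lambda=\omega P^{-1}.
\end{equation}
For the second identity, one checks that $\widehat P(r)=\Delta(P(r))/\beta$, that $\widehat\Lambda(r)=\omega\beta\kappa(P(r))$, and that $(\Lambda P)(0)=0$.

We call an allocation \emph{smooth} if $d_1$ and $d_2$ are positive and $C^\infty$. We call a pair $(\kappa,\beta)$ \emph{smooth} if $\Delta$ is $C^\infty$, with $\ddot\Delta<0$ on $[0,1]$, $\dot\Delta(0)=0$ and $\dot\Delta(1)=-\beta$. In terms of $\kappa$, these conditions are affine, except for the convex and open condition $\ddot\kappa>2\dot\kappa^2/\kappa$. Smooth data give regular parameters.

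Fix $K$ and $1\le\beta_0\le\beta_1$. In the rest of this section, systems have constant $K$, and $C$ depends only on $K$ and $\beta_1$. By \eqref{e.large}, we can choose $\bar\omega\ge1$ such that $\phi(\lambda(d,\kappa,\beta))\le-1$ whenever $\omega\ge\bar\omega/2$ and $\beta\in[\beta_0,\beta_1]$.

The allocations with $\omega\le\bar\omega$ form a weak-$*$ compact set, the pairs $(\kappa,\beta)$ with $\beta\in[\beta_0,\beta_1]$ form a uniformly compact set, and $\lambda$ is continuous on their product. For each small $\eta>0$, we can therefore fix a finite family of smooth elements in each of the two sets, with the following property. Any element can be replaced by a member of the family while changing $\lambda$, $\kappa$ and $\beta$ by at most $\eta$, whatever the other variable is. We denote by $\cD_\eta$ the convex hull of the first family. We denote by $(\kappa_\theta,\beta_\theta)$ the convex combinations of the second, with $\theta$ in a simplex $\Theta$. These pairs remain smooth on a neighborhood of $\Theta$ in its affine hull.

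For $d\in\cD_\eta$, the map $\theta\mapsto\lambda(d,\kappa_\theta,\beta_\theta)$ is smooth. If $\phi$ is concave, \eqref{e.super} thus shows that the convex function $f(\theta):=F_\phi(d,\kappa_\theta,\beta_\theta)$ is differentiable near $\Theta$, with
\begin{equation}\label{e.semiconcave}
 f(\theta')\le f(\theta)+\nabla f(\theta)\cdot(\theta'-\theta)+C_\eta|\theta'-\theta|^2,
\end{equation}
where $C_\eta$ does not depend on $\phi$ or $d$.

\subsection{The sign of the nonlinearity}

For an overlap pair $R$, the function $\psi_*:=\max(\psi_1,\psi_2)$ is convex. We can thus write $\psi_*(r)=\int_r^1(\rho-R_*)$, with $R_*$ increasing and valued in $[0,\rho]$. We set $\tr R_*:=\rho$. For every parameter,
\begin{equation}\label{e.gap}
 \langle R,\lambda\rangle=-\frac12\tr(\Lambda R_*)-\gap(\lambda),\qquad\gap(\lambda):=\frac12\sum_i\int(\psi_*-\psi_i)(\zeta)\,b_i^2\,\d t\ge0 .
\end{equation}

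\begin{lemma}[Optimal allocations]\label{l.optimal}
Let $\phi$ be the limit of a system, and let $(\kappa,\beta)$ be smooth with $\beta\in[\beta_0,\beta_1]$. Let $d$ maximize $F_\phi(\cdot,\kappa,\beta)$ over $\cD_\eta$, let $\lambda$ be the corresponding parameter, and let $R\in\partial\phi(\lambda)$. Write $N_i:=\Lambda R_i$ for $i\in\{1,2,*\}$. Then
\begin{gather}
 \gap(\lambda)+|\tr N_*|\le C\eta,\qquad\langle R,\lambda\rangle\ge-\tfrac12\tr(P^{-1}R_*)-C\eta,\label{e.KKT}\\
 \frac12\sum_{i=1}^2\tr\bigl((N_*-1)N_i\bigr)-C\eta\le\sH(\lambda,R)\le C\eta .\label{e.sign}
\end{gather}
\end{lemma}

\begin{proof}
\step{Step 1: the first-order condition.}
Since $\phi(0)\ge0$, we have $\omega\le\bar\omega/2$. By \eqref{e.sub} and the convexity of $\cD_\eta$, the allocation $d$ maximizes the linear function $\langle R,\lambda(\cdot,\kappa,\beta)\rangle$ over $\cD_\eta$. Up to $C\eta$, it therefore maximizes this function over all allocations with sum at most $\bar\omega$. At each time $t$, give the whole of $\omega'\in[0,\bar\omega]$ to a component with $\psi_i(\zeta(t))=\psi_*(\zeta(t))$. This allocation has no gap, so
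\[
 \langle R,\lambda\rangle\ge-\frac{\omega'}2\tr(P^{-1}R_*)-C\eta .
\]
The choices $\omega'=\omega$, $0$, $2\omega$ and $1$ give \eqref{e.KKT}.

\step{Step 2: an algebraic identity.}
Let $S:=(R_1-R_*)(R_2-R_*)$. At almost every point of $\{\psi_i=\psi_*\}$, both $R_i-R_*$ and $\widehat R_i-\widehat R_*$ vanish. Hence $\tr S=0$ and $\widehat S=0$. These two relations say that $r^{-1}\int_r^1S$ is constant, hence zero, so $S=0$. Thus $N_1N_2=N_*(N_1+N_2)-N_*^2$, and with $Q:=\Lambda^2R_*-\Lambda$,
\begin{align*}
 2\sH&=\sum_{i=1}^2\tr\bigl((N_*-1)N_i\bigr)-\tr(N_*^2)\\
 &=\sum_{i=1}^2\tr\bigl(Q(R_i-R_*)\bigr)+\tr(N_*^2)-2\tr N_* .
\end{align*}
Since $\tr(N_*^2)\le(\tr N_*)^2\le C\eta$, the first line gives the lower bound in \eqref{e.sign}.

\step{Step 3: the upper bound.}
An integration by parts gives
\[
 \tr(Q(R_2-R_*))=-Q(0)(\psi_*-\psi_2)(0)-\int_{(0,1)}(\psi_*-\psi_2)\,\d Q,
\]
and $Q(0)=\ell^2R_*(0)\ge0$. On the open set $\{\psi_2<\psi_*\}$, we have $R_*=R_1$ and $\widehat R_*=\widehat R_1$. There, \eqref{e.rules} and \eqref{e.CS} yield
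\[
 \d Q=\widehat\Lambda^2\,\d R_1+(1-2\widehat\Lambda\widehat R_1)\,\d q\ge(1-\widehat\Lambda\widehat R_1)^2\,\d q-\widehat\Lambda^2\widehat R_1^2\,\d q_2\ge-C\,\d q_2 .
\]
Therefore $\tr(Q(R_2-R_*))\le C\gap(\lambda)$. The same holds for $R_1$, and we conclude by Step~2 and \eqref{e.KKT}.
\end{proof}

On a slice, each term on the left side of \eqref{e.sign} bounds a variation of $F_\phi$.

\begin{lemma}[Moving towards an overlap]\label{l.move}
In the setting of Lemma~\ref{l.optimal}, assume that $\phi$ is concave. For $i\in\{1,2\}$ and $u\in[0,\frac12]$, there exists $\kappa^u\in\cK_{\beta^u}$, where $\beta^u:=\beta/(1-u)$, such that
\[
 \beta^uF_\phi(d,\kappa^u,\beta^u)\le\beta F_\phi(d,\kappa,\beta)+\frac u{2\omega\rho}\tr\bigl((N_*-1)N_i\bigr)+C(u^2+\eta).
\]
\end{lemma}

\begin{proof}
Let $S:=R_i/\rho-P$ and $P^u:=P+uS$. This element has trace $1+1/\beta^u$, and its function is strictly increasing with values in $[0,1]$. It defines $\kappa^u$ through \eqref{e.P}, and its inverse is bounded by $C$. By \eqref{e.super}, \eqref{e.gap} and \eqref{e.KKT},
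\begin{align*}
 \phi(\lambda(d,\kappa^u,\beta^u))-\phi(\lambda)&\le-\frac\omega2\tr\bigl(((P^u)^{-1}-P^{-1})R_*\bigr)+C\eta\\
 &\le\frac u{2\omega\rho}\tr(N_*N_i)+C(u^2+\eta).
\end{align*}
Set $k:=\beta^u\kappa^u$. The element $(P^u)^{-1}$ has trace $\beta^u-\int_0^1k^2$ and function $-\int_0^{P^u(r)}k^2$, while $\tr S=-1/\beta$. Differentiating the first identity in \eqref{e.P}, we find
\[
 \frac{\d}{\d u}\int_0^1k=\frac1\beta\int_0^1k^2+\int_0^1S(r)\int_0^{P^u(r)}k^2\,\d t\,\d r=\tr\bigl((P^u)^{-1}S\bigr)+\frac1{1-u}.
\]
The right side equals $\tr N_i/(\omega\rho)+O(u)$. Combining the two computations gives the result.
\end{proof}

\section{From a small distance to a small deficit}\label{s.necessary}

In this section we prove \eqref{e.necessary}. The first step is to show that the flow cannot increase $G$.

\begin{proposition}[Monotonicity]\label{p.monotone}
Let $\Omega$ be a system, $\kappa\in\cK$ and $T>0$. Along a subsequence, we have almost surely $\limsup G_{\Pi_T\Omega}(\kappa)\le\limsup G_\Omega(\kappa)$.
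\end{proposition}

\begin{proof}
Let $(\phi_s)$ be given by Proposition~\ref{p.HJ}. For a smooth pair $(\kappa,\beta)$, consider the Lipschitz function $m(s):=\max_{d\in\cD_\eta}\phi_s(\lambda(d,\kappa,\beta))$. If $\lambda$ attains the maximum at time $s$, then $m(s)-m(s-\delta)\le\phi_s(\lambda)-\phi_{s-\delta}(\lambda)$. By Proposition~\ref{p.HJ} and the closure property, the upper left derivative of $m$ at $s$ is at most $\sH(\lambda,R)$ for some $R\in\partial\phi_s(\lambda)$. By \eqref{e.sign}, it is at most $C\eta$. Letting $\eta\to0$, we obtain
\[
 \sup_dF_{\phi_T}(d,\kappa,\beta)\le\sup_dF_{\phi_0}(d,\kappa,\beta).
\]
This extends by density to every $\kappa\in\cK_\beta$. We apply \eqref{e.sandwich} and let $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{e.necessary}]
Assume that $\E\dist(UA_1,A_2)\to0$ along a sequence, and fix a large $\beta$. It suffices to show that $\df(A_1,A_2)\le C\log\beta/\beta$ along a subsequence. In this proof, $C$ is an absolute constant.

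\step{Step 1: choice of a slice.}
Let $\ep:=\beta^{-3}$, and take an $\ep$-net of each $A_i$, contained in $A_i$, with at most $(3/\ep)^n$ points. Round to these nets a pair that attains $\dist(UA_1,A_2)$, and let $\mu$ be the law of the result. Proposition~\ref{p.slice} gives a slice $\Omega\subseteq A_1\times A_2$, with limit $\phi$, such that $\mu(\Omega)\ge n^{-1/4}$ and $\log|\Omega|\le Cn\log\beta$. Applying \eqref{e.haar} to $\Omega$ and to $A_1\times A_2$, we see that, with probability tending to one,
\begin{equation}\label{e.near}
 \min_{x\in\Omega}|Ux_1-x_2|\le3\ep .
\end{equation}

\step{Step 2: a lower bound on $G_\Omega$.}
We claim that
\begin{equation}\label{e.G}
 \sup_dF_\phi(d,\kappa,\beta)\ge-C/\beta\qquad\text{for every }\kappa\in\cK_\beta .
\end{equation}
Choose $L$ with $\ep e^L=2\beta$, and then $T$ with $6(1+L)^2/T\le1/\beta$. Let $\Omega^+$ be the set of points of $\cN$ within distance $4\ep$ of $\Omega$, and let $\Omega'\subseteq\Omega^+$ be a maximal $K_T^{-1}$-separated subset. It is a system.

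By \eqref{e.large}, only the allocations with $\omega\le C\beta^2$ matter in $G_{\Omega'}(\kappa)$, and by projection we may assume that $|Y_i|\le2$. Moving $x$ by $4\ep$ then changes $\cE_{d,\kappa}$ by at most $C\beta^2\ep$ in expectation. Therefore
\begin{equation}\label{e.thick}
 G_{\Omega'}(\kappa)\le G_\Omega(\kappa)+C/\beta .
\end{equation}

Now let $U$ be the matrix associated with $\Pi_T$. We work on the event where \eqref{e.near} and Lemma~\ref{l.slow} hold and $\|\Pi_T\|_{\mathrm{op}}\le K_T$. There is a point $w=(x_1,Ux_1)$ within distance $3\ep$ of $\Omega$, and $|\Pi_Tw|\le\sqrt2$. Let
\[
 E':=\{z\in E_L:z_1\cdot w_1=z_2\cdot w_2\},\qquad E:=\Pi_TE'\subseteq\cN .
\]
Then $w+z\in\Omega^+$ for every $z\in E'$ with $|z|\le\ep$. Hence every point of $E$ of norm at most $2\beta$ lies within distance $3$ of $\Pi_T\Omega'$. Moreover, $\dim E\ge(1-1/\beta)n-1$.

Take $d_1=d_2=1/(2\beta^2)$, and let $Y(t)$ be the orthogonal projection of $\beta\sqrt{2/n}\,B(t)$ on $E$. A direct computation gives
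\[
 \E\,\cE_{d,\kappa}(Y(1),Y)=\frac{\dim E}n\left(\int\kappa-\frac12\int(1-t)\dot\kappa-\frac{\kappa(0)}2\right)=\frac{\dim E}{2n}\int\kappa .
\]
We have $|Y(1)|\le2\beta$ outside an event of exponentially small probability. Replacing $Y(1)$ by the nearest point of $\Pi_T\Omega'$ thus costs at most $C/\beta+o(1)$. Hence $G_{\Pi_T\Omega'}(\kappa)\ge-C/\beta$ with probability tending to one. Proposition~\ref{p.monotone}, \eqref{e.thick} and \eqref{e.sandwich} now give \eqref{e.G}.

\step{Step 3: a saddle point.}
We use the families of Section~\ref{s.test} with $\beta_0=\beta_1=\beta$. Since $F_\phi$ is concave in $d$ and convex in $\kappa$, it has a saddle point $(d,\theta)\in\cD_\eta\times\Theta$. For small $\eta$, its value is at least $-C/\beta$, by \eqref{e.G}. Let $\lambda$ be the corresponding parameter and $\partial\phi(\lambda)=\{R\}$; here $\rho=1$.

We run the branch with the schedule \eqref{e.schedule}, which is a deterministic time change of the one in Lemma~\ref{l.conc}. Set $z_i(t):=R_i(\zeta(t))$ and $a_i(t):=b_i(t)\widehat R_i(\zeta(t))$. By this lemma,
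\begin{equation}\label{e.limits}
 \frac{\si_i}{\sqrt n}\cdot\int\chi\,\d B_i\to\int\chi a_i\,\d t,\qquad|\si_i-M_i(t)|^2\to1-z_i(t),
\end{equation}
in $L^1(\d\P)$ for bounded $\chi$, and in $L^1(\d t\,\d\P)$, respectively. For every $\kappa\in\cK_\beta$, the energy $\cE_{d,\kappa}(\si,M)$ therefore converges in $L^1$ to
\[
 \mathcal L(\kappa):=\sum_i\int_0^1\Bigl(\sqrt{d_i}\,\kappa a_i-\frac{d_i}2\bigl(\kappa+(t-z_i)\dot\kappa\bigr)\Bigr)\d t,
\]
where we used that $\kappa(0)=\int(\kappa-(1-t)\dot\kappa)$.

By Lemma~\ref{l.path}, the linear form $\mathcal L(\kappa)-\frac12\int\kappa$ is a subgradient of $F_\phi(d,\cdot,\beta)$ at $\kappa_\theta$. By \eqref{e.semiconcave}, it is the gradient along $\Theta$, so it is minimized over $\Theta$ at $\theta$. Its value there differs from the saddle value by an entropy term, which is at most $C\log\beta/\beta$. Thus
\[
 \mathcal L(\kappa_{\theta'})\ge\frac12\int\kappa_{\theta'}-\frac{C\log\beta}\beta\qquad\text{for every }\theta'\in\Theta .
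\]
The concavity of $\Delta$ gives $\kappa(t)+(t-z)\dot\kappa(t)\ge\kappa(t)^2/\kappa(z)$. Completing the square, we get $\mathcal L(\kappa)\le\frac12\sum_i\int a_i^2\kappa(z_i)\,\d t$. Let $\nu_i$ be the image of $a_i^2\,\d t$ under $z_i$. It has mass at most $1$, by \eqref{e.CS}. For small $\eta$, we conclude that
\begin{equation}\label{e.nu}
 \int\kappa\,\d(\nu_1+\nu_2)\ge\int_0^1\kappa-\frac{C\log\beta}\beta\qquad\text{for every }\kappa\in\cK_\beta .
\end{equation}

\step{Step 4: the profiles.}
Along a subsequence, the second limit in \eqref{e.limits} holds in probability for almost every $t$. Choose a fine grid $t_0<\dots<t_k$ of such times, and $\ep'>0$. In Definition~\ref{d.profile}, take $X=\si_i$, let $g_j$ be the normalized increment of $B_i$ on $I_j:=[t_{j-1},t_j]$, and let $Y_j=M_i(t_{j-1})$. We place the mass $(1-\ep')|I_j|^{-1}(\int_{I_j}a_i)^2$ at the point $z_i(t_{j-1})-\ep'$. If this point is negative, we replace both it and $Y_j$ by zero, and we omit the indices with zero mass.

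By \eqref{e.limits}, this measure is a profile of $A_i$ for large $n$. As the mesh and $\ep'$ tend to zero, it converges weakly to $\nu_i$. Since $\cK_\beta$ is equicontinuous, \eqref{e.nu} therefore holds for two profiles, with a larger constant.

Finally, let $\kappa\in\cK$ be arbitrary, and set $\tilde\kappa(t):=\kappa((t-1/\beta)_+)$. Then $\tilde\kappa\le\kappa\le1$ and $\int\tilde\kappa\ge\int\kappa-1/\beta$. By concavity, $|\dot\Delta|\le\beta\Delta(1-1/\beta)$ on $[0,1-1/\beta]$, so that $\tilde\kappa/\tilde\kappa(1)\in\cK_\beta$. The inequality thus extends to all of $\cK$.
\end{proof}

\section{From a small deficit to a small distance}\label{s.sufficient}

We now prove \eqref{e.sufficient}. We first show that if the two sets stay apart, then the flow makes their product too thin.

\begin{lemma}[Separation forces a loss of width]\label{l.thin}
If $\E\dist(UA_1,A_2)\ge\ep>0$ along a sequence, then there exists $T\ge1$ such that $G_{\Pi_T(A_1\times A_2)}(1)\le-1/(8T)$ with probability tending to one.
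\end{lemma}

\begin{proof}
\step{Step 1: a few coordinates can be ignored.}
Choose $c\in(0,1)$ with $2c+\sqrt{2c}\le\ep/2$, and let $k:=\lceil\ep'n\rceil$. Let $p$ be the probability that, for some $x\in A_1\times A_2$, the first $n-k$ coordinates of $O_1x_1-O_2x_2$ have norm less than $c$. On this event, the last $k$ coordinates of $O_1x_1$ and of $O_2x_2$ form two vectors whose norms differ by at most $\sqrt{2c}$. An independent uniform rotation of these coordinates aligns the two directions to within $c$ with probability at least $(c/3)^k$. Applying it to $O_1$ does not change the law of $(O_1,O_2)$, so
\[
 p\,(c/3)^k\le\P(\dist(UA_1,A_2)\le\ep/2).
\]
By \eqref{e.haar}, we can fix $\ep'>0$ so that $p\to0$.

\step{Step 2: the image is close to a subspace.}
Let $L:=2\log T$, with $T$ large. By Lemma~\ref{l.slow}, with probability tending to one, $\pi(2L)\le\ep'$ and $\pi(L)\ge1/(3T)$. By Step~1 and \eqref{e.cartan}, we may also assume that every $x\in\Pi_T(A_1\times A_2)$ satisfies $|x|\ge ce^{2L}/\sqrt2$. The distance from such an $x$ to $E:=\Pi_TE_L$ is at most $\sqrt2e^L\le u|x|$, where $u:=2/(cT^2)$.

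For $\kappa\equiv1$ and $\omega>0$, we have $\cE_{d,1}=x\cdot\xi/\sqrt n-\omega|x|^2/4$, with $\xi_i:=\int\sqrt{d_i}\,\d B_i$. Let $\xi_E$ be the projection of $\xi$ on $E$. We have $\E|\xi|^2=\omega n$, and $\E|\xi_E|^2=\frac\omega2\dim E$ because $E\subseteq\cN$. Maximizing over $|x|$, we get
\[
 \E\max_x\cE_{d,1}\le\frac{\E(|\xi_E|+u|\xi|)^2}{\omega n}\le\left(\sqrt{\frac{1-\pi(L)}2}+u\right)^2\le\frac12-\frac1{8T}
\]
for $T$ large.
\end{proof}

\begin{proof}[Proof of \eqref{e.sufficient}]
Assume by contradiction that $\df(A_1,A_2)\to0$ and $\E\dist(UA_1,A_2)\ge\ep>0$ along a sequence. Let $T$ be given by Lemma~\ref{l.thin}.

\step{Step 1: the potential.}
For a large $\beta_0$, we set
\[
 a:=\frac{e^{-16T}}{100T},\qquad p_s:=\frac a{\beta_0}e^{32(s-T)},\qquad\beta_1:=\frac4{p_0},\qquad K:=\max(K_T,a\beta_0).
\]
We take a $\beta_0^{-2}$-net of each $A_i$, contained in $A_i$. For $\beta_0$ large, their product has at most $e^{a\beta_0n}$ points, and so will all the systems below. After fixing $\beta_0$, we choose $\eta$ small, and finally a time step $\delta$ with $T/\delta$ an integer. The constant $C$ does not depend on $\eta$ or $\delta$.

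For the limit $\phi$ of a system, define
\[
 I_s^\phi(d,\theta):=F_\phi(d,\kappa_\theta,\beta_\theta)+p_s\beta_\theta+\eta|\theta|^2,\qquad J_s(\phi):=\max_{d\in\cD_\eta}\min_{\theta\in\Theta}I_s^\phi(d,\theta).
\]
If $\phi$ is concave, then $J_s(\phi)$ is attained at a saddle point $(d,\theta)$. We then write $(\kappa,\beta):=(\kappa_\theta,\beta_\theta)$, we denote by $\lambda$ the parameter and by $R$ the element of $\partial\phi(\lambda)$, and Lemmas~\ref{l.optimal} and~\ref{l.move} apply.

We say that a system $\Omega$ is \emph{obstructed at time $s$} if, with probability tending to one,
\[
 G_{\Pi_{T-s}\Omega}(1)\le-\frac1{8T}\quad\text{and}\quad K^{-1}\le\|\Pi_ux\|\le K\ \text{ for all }x\in\Omega,\ u\le T-s .
\]
This property passes to subsets, and the product of the nets is obstructed at time $0$. If $\Omega$ is obstructed at time $s$, then by the Markov property, along a subsequence and for almost every realization of $\Pi_\delta$, the system $\Pi_\delta\Omega$ is obstructed at time $s+\delta$.

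\step{Step 2: the initial slice.}
Choose profiles $\fa_1,\fa_2$ that attain the deficit up to $o(1)$, and realize them independently. Summing the second inequalities in \eqref{e.profile} with the weights $\sqrt{m_j}$ shows that each profile has mass at most $3$. Let $\si$ be the pair of points $X$ of the two profiles, rounded to the nets. Let $\mu$ be its law conditionally on the event that \eqref{e.profile} holds for both, which has probability at least $1/4$. Let $\Omega$ be the slice given by Proposition~\ref{p.slice}, with limit $\phi$. We claim that
\begin{equation}\label{e.initial}
 J_0(\phi)\ge-2a .
\end{equation}
At the saddle point, where $\rho=1$, define
\[
 \Delta_*(z):=\beta\int_0^1(1-z\vee R_*(r))\,\d r,\qquad\zeta_*(z):=|\{r:R_*(r)\le z\}|,\qquad\kappa_*:=\frac1{a+\Delta_*}.
\]
Then $a\kappa_*\in\cK$, and
\begin{equation}\label{e.legendre}
 \psi_*(r)+r(1-z)\ge\Delta_*(z)/\beta,\qquad\text{with equality for }r=\zeta_*(z).
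\end{equation}

We merge the atoms $(m_j,z_j)$ of the two profiles into one list with increasing $z_j$, and build a schedule with $\ell'=0$. On the $j$-th unit interval, we let $\zeta'=\zeta_*(z_j)$. For the component to which the $j$-th atom belongs, we let $b_i'=\beta\sqrt{m_j}\,\kappa_*(z_j)$, we let $B_i$ have increment $g_j$, and we use the vector $Y_j$ of the profile as the control. For the other component, $b_i'=0$. The resulting parameters $\lambda'$ are bounded uniformly in $n$.

With probability at least $n^{-1/4}/4$, the inequalities \eqref{e.profile} hold for both profiles and $\si\in\Omega$. With probability $1-O(n^{-1/2})$, the variable $\mathcal M$ in \eqref{e.path} is at most $n^{-1/4}$, and $|\int b'\,\d B|\le3\beta\sqrt n/a$. These two events intersect. Keeping only the term $x=\si$ in \eqref{e.path}, and using the equality in \eqref{e.legendre}, we get
\[
 \frac{\Phi_\Omega(\lambda')-\langle R,\lambda'\rangle}\beta\ge\sum_jm_j\Bigl(\kappa_*-\frac12\kappa_*^2\Delta_*\Bigr)(z_j)-a-o(1)\ge\frac12\int_0^1\kappa_*-a-o(1).
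\]
The term $a$ accounts for the rounding, which costs at most an absolute constant times $\beta_1\beta_0^{-2}a^{-2}$; this is less than $a$ for $\beta_0$ large. The last inequality uses that the deficit tends to zero. By \eqref{e.super}, we deduce that $\phi(\lambda)-\langle R,\lambda\rangle\ge\frac\beta2\int\kappa_*-a\beta$.

On the other hand, \eqref{e.legendre} gives
\[
 -\tr(P^{-1}R_*)=\beta^2\int_0^1\psi_*(\zeta)\kappa^2\,\d t-\beta\kappa(0)\ge\beta\int_0^1(\kappa^2\Delta_*-\kappa).
\]
Using \eqref{e.KKT} and $\kappa_*+\kappa^2/\kappa_*\ge2\kappa$, we conclude that
\[
 F_\phi(d,\kappa,\beta)\ge\frac12\int_0^1(\kappa_*+\kappa^2\Delta_*-2\kappa)-a-C\eta\ge-\frac32a-C\eta .
\]
This proves \eqref{e.initial} for small $\eta$.

\step{Step 3: the drift at a saddle point.}
Let $\phi$ be the limit of a slice that is obstructed at time $s$, with $J:=J_s(\phi)\ge-1/16$. We claim that, at the saddle point,
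\begin{equation}\label{e.drift}
 v:=\frac{\sH(\lambda,R)}\beta+32p_s\beta\ge-16J_--C\sqrt\eta .
\end{equation}
By \eqref{e.large} and the last assertion of Lemma~\ref{l.sub},
\[
 J\le F_\phi(d,1,\beta_0)+a+C\eta\le\sqrt{2\omega\rho}-\frac{\omega\rho}2-\frac12+2a+C\eta .
\]
Hence $\omega\rho\le8$ and $J\le1$. Since $d$ is optimal, we have $F:=F_\phi(d,\kappa,\beta)\ge-\frac12-C\eta$. Thus $p_s\beta\le2$, and $\beta\le\beta_1/2$.

The pairs $(\kappa^u,\beta^u)$ of Lemma~\ref{l.move} therefore satisfy $\beta^u\in[\beta_0,\beta_1]$, and the minimality of $\theta$ gives
\[
 F_\phi(d,\kappa^u,\beta^u)+p_s\beta^u\ge F+p_s\beta-C\eta .
\]
Taking $u=\sqrt\eta$ in this lemma, we obtain, for $i=1,2$,
\[
 \frac1{2\beta}\tr\bigl((N_*-1)N_i\bigr)\ge\omega\rho\,(F-p_s\beta)-C\sqrt\eta\ge-8(J_-+2p_s\beta)-C\sqrt\eta .
\]
Summing over $i$ and using \eqref{e.sign} gives \eqref{e.drift}.

\step{Step 4: a uniform expansion.}
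Let $(\phi_u)_{u\le\delta}$ be given by Proposition~\ref{p.HJ} for this slice. We claim that, for $\theta'$ in the affine hull of $\Theta$ with $|\theta'-\theta|\le\sqrt\delta$,
\begin{equation}\label{e.expansion}
 I_{s+\delta}^{\phi_\delta}(d,\theta')=I_s^\phi(d,\theta')+\delta v+o(\delta).
\end{equation}
Here and below, $o(\delta)$ may depend on $\eta$, but is uniform in $s$, in $\theta'$ and in the slice.

Let $\lambda'$ be the parameter associated with $(d,\theta')$. By Proposition~\ref{p.HJ}, it suffices to show that $\sH(\lambda',R')-\sH(\lambda,R)$ tends to zero with $\delta$, uniformly over $u\le\delta$, $R'\in\partial\phi_u(\lambda')$ and all the other data. Take a sequence of such data with $\delta\to0$. Along a subsequence, $(d,\theta)$ converges, and the equi-Lipschitz functions $\phi$ converge to a concave function $\bar\phi$. Since $\sH$ is bounded on bounded sets, $\phi_u$ also converges to $\bar\phi$. By the closure property, $R$ and $R'$ converge along a further subsequence to subgradients of $\bar\phi$ at the same regular parameter. The uniqueness statement in Lemma~\ref{l.sub} uses only concavity, so these two limits coincide. This proves the claim.

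\step{Step 5: slicing again.}
Fix a realization for which $\Pi_\delta\Omega$ has limit $\phi_\delta$ and is obstructed at time $s+\delta$. Apply Proposition~\ref{p.slice} to the law of its sampled configuration at $\lambda$. We obtain a slice, obstructed at time $s+\delta$, whose limit satisfies $\phi'\le\phi_\delta$ and $\phi'(\lambda)=\phi_\delta(\lambda)$.

Let $f:=I_s^\phi(d,\cdot)$ and $\tilde f:=I_{s+\delta}^{\phi'}(d,\cdot)$, and let $g$ be a subgradient of the convex function $\tilde f$ at $\theta$. By \eqref{e.expansion}, we have $\tilde f(\theta)=J+\delta v+o(\delta)$. For $|\theta'-\theta|\le\sqrt\delta$, \eqref{e.expansion} and \eqref{e.semiconcave} give
\[
 g\cdot(\theta'-\theta)\le\tilde f(\theta')-\tilde f(\theta)\le\nabla f(\theta)\cdot(\theta'-\theta)+(C_\eta+\eta)|\theta'-\theta|^2+o(\delta).
\]
Optimizing over $\theta'$ yields $|g-\nabla f(\theta)|^2=o(\delta)$.

Since $\theta$ minimizes $f$ over $\Theta$, we have $\nabla f(\theta)\cdot(\theta'-\theta)\ge0$ for every $\theta'\in\Theta$. As $\tilde f-\eta|\cdot|^2$ is convex, it follows that, on the whole of $\Theta$,
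\[
 \tilde f(\theta')\ge\tilde f(\theta)+(g-\nabla f(\theta))\cdot(\theta'-\theta)+\eta|\theta'-\theta|^2\ge\tilde f(\theta)-\frac{|g-\nabla f(\theta)|^2}{4\eta}.
\]
Together with \eqref{e.drift}, this shows that
\begin{equation}\label{e.step}
 J_{s+\delta}(\phi')\ge J_s(\phi)-\delta\bigl(16J_s(\phi)_-+C\sqrt\eta\bigr)-o(\delta).
\end{equation}

\step{Step 6: conclusion.}
We iterate \eqref{e.step} $T/\delta$ times, starting from \eqref{e.initial}. If $\eta$ and then $\delta$ are small enough, the discrete Gronwall lemma shows that the potential stays above $-4ae^{16T}=-1/(25T)$. In particular, the hypothesis of Step~3 holds throughout. We end with a slice that is obstructed at time $T$, and whose limit satisfies $J_T(\phi)\ge-1/(25T)$. But the obstruction and \eqref{e.sandwich} give
\[
 J_T(\phi)\le\sup_dF_\phi(d,1,\beta_0)+a+C\eta\le-\frac1{8T}+2a+C\eta .
\]
For small $\eta$, this is a contradiction. The proof of Theorem~\ref{t.main} is complete.
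\end{proof}

\section{Ground-state energies}\label{s.ground}

\begin{proof}[Proof of Theorem~\ref{t.ground}]
Let $Z:=\max_x(f_1(x)+f_2(Ux))$. Whenever the level sets $A_i:=\{f_i\ge a_i\}$ are nonempty, we have $Z\ge a_1+a_2-\frac\pi2\dist(UA_1,A_2)$. By \eqref{e.sufficient}, $\E Z$ is therefore at least $\mathcal G_\ep(f_1,f_2)$, up to an error that vanishes uniformly as $n\to\infty$ and then $\ep\to0$.

Conversely, fix $\ep'>0$. Since $Z$ takes values in an interval of length $2\pi$, the event $Z\ge\E Z-\ep'$ has probability at least $\ep'/(2\pi)$. At a maximizer $x$, round $f_1(x)$ and $f_2(Ux)$ down to multiples of $\ep'$. There are at most $(\pi/\ep'+2)^2$ possible outcomes. We can thus find $a_1,a_2$ with $a_1+a_2\ge\E Z-3\ep'$ such that $UA_1$ meets $A_2$ with a probability bounded below in terms of $\ep'$ only. By \eqref{e.haar}, $\E\dist(UA_1,A_2)\to0$, uniformly in $f_1$ and $f_2$. For each $\ep>0$, \eqref{e.necessary} then gives $\df(A_1,A_2)\le\ep$ for large $n$, and so $\mathcal G_\ep(f_1,f_2)\ge\E Z-3\ep'$.
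\end{proof}

\end{document}
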